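# When Readings Are Not Known: Validity under All Scopes of Names Is Undecidable over S5

Claude

*Autonomous unpublished manuscript*

**Abstract.** When agent names are non-rigid, a formula of propositional epistemic logic has many *de re* / *de dicto* readings, which Wang and Seligman's logic with assignments can tell apart. We ask which formulas are *safe*, that is, valid under every reading. Over S5 models, safety is undecidable, already with one name and modal depth four. It is coNExpTime-complete at depth three and coNP-complete at depth at most two. Undecidability extends to KD45 and S4.2 models. Over S5 models with two names, it persists when parallel occurrences must be read alike. In contrast, T, S4 and B models have the same safe formulas, and these form a coNP-complete set.

## 1 Introduction

A clerk going through a hospital's records finds an unsigned note:

> (⋆) The nurse knows that the doctor on call knows that the patient is allergic.

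Perhaps the nurse told a certain doctor about the allergy, unaware that this doctor was on call. Or perhaps she saw that the on-call pager had acknowledged her message, with no idea who was carrying it. The clerk cannot ask what the note meant. Still, he can conclude that the doctor on call knew of the allergy, since this follows either way. Which other pieces of ordinary epistemic reasoning may he use?

Ambiguities of this kind were analysed by Grove [11] and by Corsi and Orlandelli [5]. Wang and Seligman [18] resolve them in a quantifier-free language **ELAS**, where the assignment $[x:=b]$ stores the current bearer of the name $b$. The two readings of (⋆) become $[x:=b]\mathsf K_a\mathsf K_xp$ and $\mathsf K_a\mathsf K_bp$. In general, a name beneath $d$ knowledge operators can take any of $d+1$ scopes.

Much is known about reasoning once the scopes have been chosen. Wang and Seligman axiomatise **ELAS** over S5 models. Wang, Wei and Seligman [19] show that it is undecidable there, but decidable over reflexive models (see also [4]). Fitting [7] had proved undecidability for S5 with non-rigid constants, predicate abstraction and equality. Artale et al. [1] obtain decidable monodic fragments with non-rigid constants. Inference from unresolved ambiguous sentences has been studied by Reyle [17] and van Deemter [6], among others, and we take from this tradition the idea of quantifying over all readings. Halpern and Kets [13] treat a different ambiguity, in which agents disagree about the meaning of atomic propositions.

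In this paper, we call a formula of propositional epistemic logic *safe* if it is valid whatever scopes its names take. As far as we know, these formulas have not been studied. Over S5 models they are among the theorems of multi-agent S5, and one might expect them to be a simple part of it. We prove the following.

| Models | Formulas | Safety is |
|---|---|---|
| T, S4, B | all | coNP-complete |
| S5 | depth $\le 2$ | coNP-complete |
| S5 | depth $\le 3$ | coNExpTime-complete |
| S5 | depth $\le 4$, or all | $\Sigma^0_1$-complete |
| S4.2, S4.3, S4.4, KD45 | depth $\le 4$, or all | undecidable |
| S5, with finitely but unboundedly many agents | depth $\le 4$, or all | not recursively enumerable |

The lower bounds use a single name, and the upper bounds allow any number of names. Note the reversal of the familiar picture, where validity is coNP-complete for single-agent S5 and PSpace-complete for T and S4 [15].

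The earlier undecidability results do not answer our question, because their reductions choose the scopes. Here an opponent looking for a countermodel chooses them, and we have neither equality nor predicates with arguments. Over S4 this freedom lets the opponent neutralise all nested knowledge. The main technical point is that over S4.2 and S5 a formula can *force its own reading*: all other choices of scope make it false.

We give the definitions in Section 2 and prove undecidability in Section 3. Section 4 treats small depths, and Section 5 treats T, S4 and B.

## 2 Preliminaries

**Definition 2.1 (Language and models).** Given denumerable sets of names $a$ and letters $p$, formulas are defined by
$$\varphi::=p\mid\neg\varphi\mid(\varphi\land\varphi)\mid\mathsf K_a\varphi .$$
As in [18], a *model* $\mathcal M=\langle W,I,R,\rho,\eta\rangle$ has non-empty sets $W$ of worlds and $I$ of agents, a relation $R_i$ on $W$ for each $i\in I$, a valuation $\rho$, and an agent $\eta(a,w)$ for each name $a$ and world $w$. We write $a(w)$ for $\eta(a,w)$, and $R_i(w)$ for the set of $R_i$-successors of $w$.

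A model is reflexive, transitive, etc., if all its relations are. It is *epistemic*, or S5, if they are equivalence relations. A relation is *confluent* if any two successors of a world have a common successor. The models for S4.2, S4.3, S4.4, KD45 and S5 are all transitive and confluent.

**Definition 2.2 (Readings).** The *level* of an occurrence of a subformula or operator is the number of modal operators strictly above it. A *reading* of $\varphi$ gives each operator occurrence of level $d$ a *scope* $j\in\{0,\dots,d\}$. Under a reading, subformulas of level $d$ are evaluated at sequences $\bar w=(w_0,\dots,w_d)$ of worlds. Letters are evaluated at $w_d$, the Boolean clauses are as usual, and for an occurrence of $\mathsf K_a$ with scope $j$,
$$\mathcal M,\bar w\vDash\mathsf K_a\psi\iff\mathcal M,(\bar w,v)\vDash\psi\ \text{ for all }v\in R_{a(w_j)}(w_d).$$
The reading is true at a world $w$ if $\varphi$ is true at $(w)$.

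Scope $0$ is the outermost, *de re*, scope, and scope $d$ is the innermost, *de dicto*, scope. Every reading is expressed by a sentence of **ELAS**. Let $b_1,\dots,b_k$ be the names in $\varphi$, and replace each $\mathsf K_a$ of level $d$ and scope $j$ by
$$[x_{d,b_1}:=b_1]\cdots[x_{d,b_k}:=b_k]\,\mathsf K_{x_{j,a}} .$$
The variable $x_{j,a}$ then holds $a(w_j)$, as required.

**Definition 2.3 (Safety).** A formula is *safe* over a class of models if all its readings are valid there. It is *tenable* if some reading is satisfiable there.

Thus $\varphi$ is safe iff $\neg\varphi$ is not tenable. Here are some examples over epistemic models.

| | | |
|---|---|---|
| 1 | safe | $\mathsf K_a\mathsf K_bp\to\mathsf K_bp$, $\quad\mathsf K_a\mathsf K_bp\to\mathsf K_ap$, $\quad\mathsf K_a(\mathsf K_bp\to p)$ |
| 2 | unsafe | $\mathsf K_ap\to\mathsf K_a\mathsf K_ap$, $\quad\mathsf K_a(\mathsf K_ap\to\mathsf K_a(p\lor q))$ |
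| 3 | safe | $(\neg\mathsf K_ap\land\mathsf K_aq)\to\mathsf K_a(\mathsf K_ap\to\mathsf K_a(p\lor q))$ |

**Remark 2.4.** Line 1 only needs reflexivity. In line 2, the first formula fails when read *de dicto* [18]. The second fails when the two inner operators have different scopes. Line 3 shows how a context can repair this. By negative introspection, the inner $\mathsf K_ap$ is false if read *de re*. By positive introspection, $\mathsf K_a(p\lor q)$ is true if read *de re*. In the remaining case the scopes agree.

We mostly work with tenability, and with formulas in negation normal form (NNF), built from literals, $\top,\bot,\land,\lor$, $\Box_a=\mathsf K_a$ and $\Diamond_a=\neg\mathsf K_a\neg$. Passing to NNF preserves operator occurrences, their levels, and the truth of each reading.

## 3 Undecidability

In this section, until Theorem 3.7, there is one name $a$, and we omit it from $\Box_a$ and $\Diamond_a$. The proof has three steps.

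- Encode tilings by many-sorted first-order sentences in which nested variables have different sorts.
- Write a formula $\Gamma$ that, under any reading, makes the successor sets belonging to different scopes look different.
- Translate first-order sentences so that, given $\Gamma$, every operator with an unintended scope yields a false subformula.

**Definition 3.1 (Stepwise sentences).** Fix a finite set $S$ of at least three sorts. A *context* is a list of variables $x_1,\dots,x_d$ of pairwise distinct sorts $s_1,\dots,s_d$. The *stepwise formulas* in this context are built by $\land$ and $\lor$ from:

- atoms $P(x_d)$ and $Q(x_j,x_d)$ with $j<d$, and their negations;
- $\forall x_{d+1}{:}s\,\psi$ and $\exists x_{d+1}{:}s\,\psi$, where $s\notin\{s_1,\dots,s_d\}$ and $\psi$ is stepwise in the extended context.

A *stepwise sentence* is a stepwise formula in the empty context.

A *structure* is a set partitioned into non-empty sorts, with interpretations of the predicates and a transitive relation $\prec$ under which every element has successors of every sort. The variable $x_1$ ranges over its whole sort. For $d\ge1$, the variable $x_{d+1}$ ranges over the elements of its sort that are $\prec$-successors of $x_d$. A structure is *full* if $\prec$ is universal, in which case this is the ordinary semantics.

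A *tile set* is a finite set $\mathcal T$ with horizontal and vertical matching relations $H$ and $V$. Whether $\mathcal T$ tiles the plane is $\Pi^0_1$-complete [2]. Whether it tiles some finite torus is recursively enumerable and undecidable [12]. See also [3].

**Lemma 3.2.** *From $\mathcal T$ we can compute a stepwise sentence $\theta_{\mathcal T}$ of quantifier depth three such that:*

1. *If $\mathcal T$ tiles the plane, then $\theta_{\mathcal T}$ holds in a full structure.*
2. *If $\theta_{\mathcal T}$ holds in some structure, then $\mathcal T$ tiles the plane.*
3. *$\theta_{\mathcal T}$ holds in a finite full structure iff $\mathcal T$ tiles a finite torus.*

*Proof.* Use the sorts $\mathrm{col}_0,\mathrm{col}_1,\mathrm{row}_0,\mathrm{row}_1$, and binary predicates $N$ and $T_\tau$ for $\tau\in\mathcal T$. Let $x,x',y,y'$ have the sorts $\mathrm{col}_k,\mathrm{col}_{1-k},\mathrm{row}_l,\mathrm{row}_{1-l}$. Take the conjunction, over all $k,l\in\{0,1\}$, of:

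$$\forall x\exists x'\,N(x,x')\ \land\ \forall y\exists y'\,N(y,y')\tag{T1}$$
$$\forall x\forall y\,\bigvee_\tau\Big(T_\tau(x,y)\land\bigwedge_{\tau'\ne\tau}\neg T_{\tau'}(x,y)\Big)\tag{T2}$$
$$\forall x\forall x'\Big(\neg N(x,x')\lor\forall y\bigvee_{(\tau,\tau')\in H}\big(T_\tau(x,y)\land T_{\tau'}(x',y)\big)\Big)\tag{T3}$$
$$\forall x\forall y\bigwedge_\tau\Big(\neg T_\tau(x,y)\lor\forall y'\big(\neg N(y,y')\lor\bigvee_{\tau':(\tau,\tau')\in V}T_{\tau'}(x,y')\big)\Big)\tag{T4}$$

A tiling of the plane gives a full structure whose elements are its columns and rows, sorted by parity. Here $N$ means "next", and $T_\tau(x,y)$ means that $\tau$ lies in column $x$ and row $y$. A torus tiling gives a finite such structure after its periods are doubled.

Conversely, take a structure satisfying $\theta_{\mathcal T}$, and any $n$. By (T1), and since every element has successors of every sort, there are columns and rows of alternating parity
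$$u_0\prec\dots\prec u_n\prec v_0\prec\dots\prec v_n$$
with $N(u_i,u_{i+1})$ and $N(v_j,v_{j+1})$. By transitivity, (T2) gives a unique tile to each $(u_i,v_j)$, and (T3) and (T4) make adjacent tiles match. So all finite squares can be tiled, and by König's lemma so can the plane. In a finite full structure, following the witnesses of (T1) leads to a cycle of columns and a cycle of rows. These yield a torus tiling. ∎

**Definition 3.3 (Translation).** Take distinct letters $e_s,m_s$ for each sort $s$, a letter $p$ for each unary predicate $P$, and a letter $q$ for each binary predicate $Q$. We think of the $m_s$ as *marks*. Put
$$\begin{aligned}
c_s&=e_s\land\textstyle\bigwedge_{k\neq s}\neg e_k, &\qquad m&=\textstyle\bigvee_s m_s,\\
\mathsf A_s\psi&=\Box(\neg m\land(\neg c_s\lor\psi)), & \mathsf E_s\psi&=\Diamond(c_s\land\psi),\\
\mathit{only}(s,t)&=c_t\land\textstyle\bigwedge_{k\ne s}\neg m_k, & \mathit{tag}(s,t)&=\Diamond m_s\land\Box\,\mathit{only}(s,t),
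\end{aligned}$$
and
$$\Gamma=\Box\neg m\ \land\ \bigwedge_s\big(\Diamond c_s\land\Box\Diamond c_s\land\mathsf A_s\,\mathit{tag}(s,s)\big)\ \land\ \bigwedge_{s\ne t}\mathsf A_s\mathsf A_t\,\mathit{tag}(s,t).$$
In a context with sorts $s_1,\dots,s_d$, the translation $*$ commutes with $\land$ and $\lor$, and
$$\begin{aligned}
P(x_d)^*&=p, &\qquad (\neg P(x_d))^*&=\neg p,\\
Q(x_j,x_d)^*&=\Diamond(m_{s_j}\land q), & (\neg Q(x_j,x_d))^*&=\Box(\mathit{only}(s_j,s_d)\land\neg q),\\
(\exists x_{d+1}{:}s\,\psi)^*&=\mathsf E_s\psi^*, & (\forall x_{d+1}{:}s\,\psi)^*&=\mathsf A_s\psi^*.
\end{aligned}$$

Representing a binary atom by one extra modal step is a variant of Kripke's trick [14]. Note that the $c_s$ are pairwise contradictory and that $\Gamma$ has depth three. If $\theta$ has quantifier depth $k$, then $\theta^*$ has depth at most $k+1$.

Given a model and a world $o$, we write
$$R=R_{a(o)},\qquad C=R(o),\qquad C_s=\{u\in C\mid u\vDash c_s\},\qquad X(u,v)=R_{a(u)}(v).$$
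At a sequence $(o,u_1,\dots,u_d)$, an operator of scope $0$ ranges over $R(u_d)$. An operator of scope $i\geq1$ ranges over $X(u_i,u_d)$.

**Lemma 3.4 (Forcing lemma).** *Suppose that some reading of $\Gamma$ is true at $o$ in a transitive and confluent model. Then:*

1. *No world of $C$ is marked, and every $C_s$ is non-empty. For each $u\in C$, the set $R(u)$ is contained in $C$ and meets every $C_s$.*
2. *Let $u\in C_s$ and $v\in C_t$, where either $u=v$, or $s\neq t$ and $uRv$. Then $X(u,v)$ contains an $m_s$-world, and $\mathit{only}(s,t)$ holds throughout $X(u,v)$.*

*Proof.* Operators of level $0$ have only one scope. So $C$ has no marked world and every $C_s$ is non-empty. Transitivity gives $R(u)\subseteq C$ for $u\in C$.

For $u\in C_s$, the formula $\mathit{tag}(s,s)$ is true at $(o,u)$. Its diamond cannot have scope $0$, as $R(u)$ has no marked world. Hence $X(u,u)$ contains an $m_s$-world.

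Call $s$ *bad* if the box of $\mathit{tag}(s,s)$ has scope $0$, and *good* otherwise. If $s$ is bad, then $c_s$ holds throughout $R(u)$ for every $u\in C_s$. Suppose that two different sorts $s,t$ are bad, and take $u\in C_s$ and $v\in C_t$. By confluence they have a common $R$-successor. It satisfies $c_s\land c_t$, which is impossible. So at most one sort is bad.

Now let $t$ be any sort. Since there are at least three sorts, some $s\ne t$ is good. Take $u\in C_s$. Then $c_s$ holds throughout $X(u,u)$. The conjunct $\Box\Diamond c_t$ makes $\Diamond c_t$ true at $(o,u)$, so this diamond cannot have scope $1$. It therefore has scope $0$, *wherever it is evaluated*. Hence $R(u')$ meets $C_t$ for every $u'\in C$, which proves (1). It follows that no sort is bad, which proves (2) for $u=v$.

Finally, let $s\ne t$, $u\in C_s$, $v\in C_t$ and $uRv$. The formula $\mathsf A_t\,\mathit{tag}(s,t)$ is true at $(o,u)$. Its outer box requires $\neg m$, while $X(u,u)$ contains a marked world. So this box has scope $0$, and $\mathit{tag}(s,t)$ is true at $(o,u,v)$. Consider its two conjuncts.

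- $\Diamond m_s$ is false with scope $0$, as $R(v)$ has no marked world. It is false with scope $2$, as $\mathit{only}(t,t)$ holds throughout $X(v,v)$.
- $\Box\,\mathit{only}(s,t)$ is false with scope $0$, as $R(v)$ meets $C_s$. It is false with scope $2$, as $X(v,v)$ contains an $m_t$-world.

So both operators have scope $1$, which proves (2). ∎

**Lemma 3.5 (Reduction lemma).** *Let $\theta$ be a stepwise sentence.*

1. *If $\theta$ holds in a full structure, then a reading of $\Gamma\land\theta^*$ is true in an epistemic model. The model is finite if the structure is.*
2. *If a reading of $\Gamma\land\theta^*$ is true in a transitive and confluent model, then $\theta$ holds in some structure.*
3. *If the model in (2) is epistemic, the structure can be taken full. If it also has finitely many agents, the structure can be taken finite and full.*

*Proof.* (1) Let $D$ be the domain of the structure. The worlds are a new point $o$, the elements of $D$, and the pairs $\langle u,v\rangle\in D^2$. The agents are the elements of $D$ and a new agent $i_0$. The name $a$ denotes $u$ at each $u\in D$, and $i_0$ elsewhere.

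Agent $i_0$ has the class $\{o\}\cup D$. Agent $u$ has the classes $\{v,\langle u,v\rangle\}$ for $v\in D$. All other classes are singletons. The valuation is as follows, with letters false wherever not stated.

- $e_t$ is true at $v$ and at $\langle u,v\rangle$ when $v$ has sort $t$.
- $m_s$ is true at $\langle u,v\rangle$ when $u$ has sort $s$.
- $p$ is true at $v$ when $P(v)$.
- $q$ is true at $\langle u,v\rangle$ when $Q(u,v)$.

Give scope $1$ to the two operators of each $\mathit{tag}$. Give scope $j$ to the translations of $Q(x_j,x_d)$ and $\neg Q(x_j,x_d)$. Give scope $0$ to all other operators.

We have $R(u)=C=\{o\}\cup D$ for $u\in C$, and $X(u,v)=\{v,\langle u,v\rangle\}$ for $u,v\in D$. So $\Gamma$ is true at $o$. The operators $\mathsf A_s$ and $\mathsf E_s$ quantify over the elements of sort $s$, and each translated literal has the truth value of the original. By induction, $\psi^*$ is true at $(o,u_1,\dots,u_d)$ iff $\psi(u_1,\dots,u_d)$ holds, for all $u_i$ of the appropriate sorts. So $\theta^*$ is true at $o$.

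(2) Let the reading be true at $o$. Take the sets $C_s$ as sorts, with $\prec$ the restriction of $R$. Let $P(v)$ hold iff $v\vDash p$, and let $Q(u,v)$ hold iff $X(u,v)$ contains a $q$-world. By Lemma 3.4(1), this is a structure.

Consider an occurrence of a subformula $\psi$ of $\theta$ in a context with sorts $s_1,\dots,s_d$, and a chain $u_1\prec\dots\prec u_d$ with $u_i\in C_{s_i}$. We show by induction:
$$\text{if }\psi^*\text{ is true at }(o,u_1,\dots,u_d),\text{ then }\psi(u_1,\dots,u_d)\text{ holds.}$$
The sorts $s_i$ are distinct and $R$ is transitive. So by Lemma 3.4(2), for $1\le i\le d$, the set $X(u_i,u_d)$ contains the mark $m_{s_i}$, contains no other mark, and satisfies $c_{s_d}$ throughout.

The cases of unary literals, $\land$ and $\lor$ are immediate. For the others, suppose that $\psi^*$ is true.

- For $\exists x_{d+1}{:}s\,\chi$, no $X(u_i,u_d)$ contains a $c_s$-world, since $s\ne s_d$. So the diamond has scope $0$. Its witness lies in the range of $x_{d+1}$, and the induction hypothesis applies.
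- For $\forall x_{d+1}{:}s\,\chi$, every $X(u_i,u_d)$ contains a marked world. So the box has scope $0$. It covers the range of $x_{d+1}$, and the induction hypothesis applies.
- For $Q(x_j,x_d)$, the mark $m_{s_j}$ occurs neither in $R(u_d)$ nor in $X(u_i,u_d)$ for $i\ne j$. So the scope is $j$, and $X(u_j,u_d)$ contains a $q$-world.
- For $\neg Q(x_j,x_d)$, the formula $\mathit{only}(s_j,s_d)$ fails somewhere in $R(u_d)$, which meets every sort. It also fails at the marked worlds of $X(u_i,u_d)$ for $i\neq j$. So the scope is $j$, and $X(u_j,u_d)$ contains no $q$-world.

Taking $\psi=\theta$ proves (2).

(3) In an epistemic model, $R$ is universal on $C$, so the structure is full. Suppose that $I$ is finite. Identify elements $u,u'$ when:

- they have the same sort and satisfy the same unary predicates of $\theta$;
- $a(u)=a(u')$;
- for every $i\in I$ and every binary $Q$ in $\theta$, the set $R_i(u)$ contains a $q$-world iff $R_i(u')$ does.

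This equivalence has finite index. It respects each $Q$ in the first argument by the second condition, and in the second argument by the third. Since $\theta$ has no equality, it holds in the quotient. ∎

**Theorem 3.6.** *The following hold both for arbitrary formulas and for formulas with one name and depth at most four.*

1. *Safety is $\Sigma^0_1$-hard over every class of transitive and confluent models that contains all epistemic models.*
2. *Over epistemic models, safety is $\Sigma^0_1$-complete.*
3. *Over epistemic models with finitely many agents, and over finite epistemic models, safety is not recursively enumerable.*

*Proof.* The formula $\neg(\Gamma\land\theta_{\mathcal T}^*)$ has one name and depth at most four. By Lemmas 3.2 and 3.5, it is safe over a class as in (1) iff $\mathcal T$ does not tile the plane. It is safe over either class in (3) iff $\mathcal T$ tiles no finite torus. This proves (1) and (3).

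For the upper bound in (2), a formula has finitely many readings. Their validity over epistemic models is recursively enumerable, by the first-order translation of **ELAS** in [18]. ∎

In ordinary Kripke semantics, $\Gamma$ is inconsistent, since it requires a $c_s$-world satisfying both $\Diamond m_s$ and $\Box\neg m$. So all the formulas in our reduction are theorems of the minimal modal logic K. They are valid when read entirely *de re* and when read entirely *de dicto*. The difficulty lies in the mixed readings.

One may object that repeated phrases should be read in the same way (compare Reyle's co-indexing [17]). Let the *address* of an operator occurrence be the string of names on the operators leading down to it, including its own. A reading is *uniform* if occurrences with the same address have the same scope. The formulas valid under all uniform readings include every instance of a propositional tautology, and are closed under modus ponens. This does not restore decidability.

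**Theorem 3.7.** *Over epistemic models, validity under all uniform readings is $\Sigma^0_1$-complete, already for formulas with two names (and unbounded depth).*

*Proof.* The upper bound is as before. For the lower bound, let $\varphi$ be in NNF with the single name $a$. Number its operator occurrences $1,2,\dots$, and obtain $\varphi^+$ by inserting $k$ copies of $\Box_b$ in front of occurrence number $k$. We show that $\varphi$ is tenable iff $\varphi^+$ has a satisfiable uniform reading.

Suppose that every $\Box_b$-step repeats the current world. An original operator of level $d$ is then evaluated in $\varphi^+$ at a sequence consisting of a block of copies of $w_0$, then a block of copies of $w_1$, and so on up to $w_d$. The lengths of the blocks depend only on the occurrence. A reading of $\varphi^+$ thus *induces* a reading of $\varphi$: replace each scope by the number of the block into which it points.

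By reflexivity, every $\Box_b$ can be instantiated with the current world. So, by induction on formulas in NNF, the truth of a reading of $\varphi^+$ implies the truth of the induced reading. The converse holds whenever $b$ denotes everywhere an agent whose relation is the identity. We can add such an agent to any model of $\varphi$.

It remains to see that every reading of $\varphi$ is induced by a uniform one. The address of occurrence number $k$ ends in exactly $k$ copies of $b$ followed by $a$. So the original occurrences have distinct addresses, and their scopes can be chosen freely. Give every $\Box_b$ scope $0$. ∎

## 4 Small depths

We now show that depth four is optimal over epistemic models. At depth three, one operator can select a world and the next can move within the same class, but only one step then remains to compare the two worlds. This lets us reuse witnesses. We keep several copies of each type, as in small model constructions for two-variable logic [10].

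**Lemma 4.1 (Small model lemma).** *Let $\varphi$ have length $n$, and suppose that a reading of $\varphi$ is satisfiable in an epistemic model. If $\varphi$ has depth at most three, this reading has an epistemic model of size $2^{O(n^2)}$. If the depth is at most two, it has one of size polynomial in $n$.*

*Proof.* Let $\varphi$ be in NNF, and let the reading be true at $w_0$ in $\mathcal M$. We consider only the names and letters of $\varphi$.

The *profile* of a set of worlds records which modality-free subformulas of $\varphi$, and which of their negations, are true somewhere in the set. Every set has a subset of at most $2n$ worlds with the same profile. The *type* of a world $w$ consists of its valuation and, for each name $b$, the profiles of $R_{b(w_0)}(w)$ and $R_{b(w)}(w)$. There are $2^{O(n^2)}$ types.

We first treat depth three. We build a model $\mathcal N$ in which each world $t$ is a copy of a world $\pi t$ of $\mathcal M$, with the same valuation. The agents are the pairs $(t,b)$, and $b$ denotes $(t,b)$ at $t$. Classes are specified in three stages, and all copies introduced are fresh.

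*Stage 1.* Take a copy $o$ of $w_0$. For each $b$, agent $(o,b)$ gets a class $\{o\}\cup U_b$. The set $U_b$ consists of copies of worlds of $R_{b(w_0)}(w_0)$, namely:

- $n+1$ copies of a representative of each type realised there;
- a copy of a witness for each $\Diamond_b$-subformula of level $0$ true at $(w_0)$, and for each one of level $1$ true at $(w_0,w_0)$.

*Stage 2.* Let $u\in U_a$ for some name $a$, and let $(s,b)\ne(o,a)$ be an agent with $s\in\{o,u\}$. This agent gets a class consisting of $u$ and copies of at most $3n$ worlds of $R_{b(\pi s)}(\pi u)$. We choose these to give the same profile as that set. We also include a witness for each $\Diamond_b$-subformula of level $1$ that is true at $(w_0,\pi u)$ and has the matching scope: $0$ if $s=o$, and $1$ if $s=u$.

Let $U$ be the union of the sets $U_a$, and let $Z$ be the set of all worlds built so far. We define a map $f$ from $Z\times Z$ to the worlds of $\mathcal M$. Let $u\in U_a$. For each $\Diamond_a$-subformula of level $1$ and scope $0$ true at $(w_0,\pi u)$, choose a witness $z$. It lies in $R_{a(w_0)}(\pi u)=R_{a(w_0)}(w_0)$. Choose $v\in U_a\setminus\{u\}$ such that $\pi v$ has the type of $z$, and put $f(u,v)=z$. There are enough copies to use different $v$ for different subformulas. In all other cases put $f(s,v)=\pi v$.

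Thus $f(s,v)$ always has the type of $\pi v$, and $f(o,v)=f(v,v)=\pi v$.

*Stage 3.* Let $s,v\in Z$, and suppose that $v$ is not yet in a class of $(s,b)$. This agent gets a class consisting of $v$ and copies of at most $2n$ worlds of $R_{b(\pi s)}(f(s,v))$, chosen to give the same profile as that set. This is possible because $v$ has the valuation of $f(s,v)$, which belongs to the set.

All remaining classes are singletons. The classes of each agent are disjoint, so $\mathcal N$ is epistemic, and its size is $2^{O(n^2)}$. Each of the three stages ensures the following for the classes it creates:

> (†) For $s,v\in Z$, the $(s,b)$-class of $v$ has the same profile as $R_{b(\pi s)}(f(s,v))$.

We now check that $\varphi$ is true at $o$, working outwards. Let $t\in\{o\}\cup U$.

*Level 2.* For $v\in Z$, a subformula of level $2$ has the same truth value at $(o,t,v)$ in $\mathcal N$ as at $(w_0,\pi t,f(t,v))$ in $\mathcal M$. Indeed, the valuations agree, and an operator of level $2$ has a modality-free body, so only the profile of its range matters. For scope $1$, use (†) with $s=t$. For scopes $0$ and $2$, use (†) with $s=o$ and $s=v$, together with the fact that $\pi v$ and $f(t,v)$ have the same type.

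*Level 1.* A subformula of level $1$ that is true at $(w_0,\pi t)$ is true at $(o,t)$. To see this, consider an operator with name $b$. Put $s=o$ if its scope is $0$, and $s=t$ otherwise. The $(s,b)$-class of $t$ was built at Stage 1 or 2, so it lies in $Z$. The map $v\mapsto f(t,v)$ sends this class into $R_{b(\pi s)}(\pi t)$. By the claim for level $2$, true boxes remain true.

The image of this map also contains a witness for each true diamond with this name and scope. This holds by Stage 1 if $t=o$, by the choice of $f$ if $t\in U_b$ and $s=o$, and by Stage 2 otherwise. So true diamonds remain true.

*Level 0.* The map $\pi$ sends $\{o\}\cup U_b$ into $R_{b(w_0)}(w_0)$, and its image contains the required witnesses. By the claim for level $1$, $\varphi$ is true at $o$.

For depth at most two, let $U_b$ contain only copies of the witnesses of level $0$ and of at most $2n$ worlds giving the profile of $R_{b(w_0)}(w_0)$. Perform Stage 2, and omit $f$ and Stage 3. This model has polynomial size. Operators of level $1$ now have modality-free bodies, so equality of profiles gives the claim for level $1$. The argument for level $0$ is unchanged. ∎

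**Theorem 4.2.** *Over epistemic models, safety is coNP-complete for depth at most two, and coNExpTime-complete for depth at most three. The lower bounds hold with one name.*

*Proof.* To verify tenability, guess a reading and a model as in Lemma 4.1. At bounded depth, evaluation takes time polynomial in the model and the formula. This gives the upper bounds. Hardness for coNP comes from propositional logic.

For depth three, we use the NExpTime-hardness of satisfiability for sentences
$$\chi=\forall x\forall y\,\alpha\ \land\ \bigwedge_i\forall x\exists y\,\beta_i,$$
where $\alpha$ and the $\beta_i$ are quantifier-free, with only unary predicates and no equality [8, 3]. (Such sentences describe tilings of an exponential torus, with each element carrying a tile and two binary coordinates.)

Use sorts $1,2,3$, the last of which plays no role. For each predicate $P$ of $\chi$, take a binary predicate $Q_P$. Obtain $\alpha'$ and $\beta_i'$ by replacing each $P(x)$ by $Q_P(x,y)$. Let $\theta$ be the NNF of the conjunction of the following, where $(s,t)$ ranges over $(1,2)$ and $(2,1)$:
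$$\forall x{:}s\bigwedge_P\Big(\big(\neg P(x)\lor\forall y{:}t\ Q_P(x,y)\big)\land\big(P(x)\lor\forall y{:}t\ \neg Q_P(x,y)\big)\Big),$$
$$\forall x{:}s\,\exists y{:}t\bigwedge_P\big(Q_P(x,y)\leftrightarrow P(y)\big),$$
$$\forall x{:}1\,\forall y{:}2\ \alpha'\ \land\ \bigwedge_i\forall x{:}1\,\exists y{:}2\ \beta'_i .$$
This is a stepwise sentence of quantifier depth two.

In a full structure, the first line says that $Q_P(x,y)$ is equivalent to $P(x)$ for $x,y$ of sorts $s,t$. The second then says that sorts $1$ and $2$ realise the same combinations of unary predicates. By the third, sort $1$ satisfies $\chi$. Conversely, two copies of a model of $\chi$, together with one element of sort $3$, give a full structure for $\theta$.

By Lemma 3.5, $\chi$ is satisfiable iff $\Gamma\land\theta^*$ is tenable over epistemic models. This formula has depth three and is computable in polynomial time. ∎

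## 5 Weaker logics of knowledge

The forcing lemma used both transitivity and confluence. Over reflexive models, neither can be dropped from Theorem 3.6. We show this for S4 models and for B models, that is, reflexive symmetric ones, which are confluent. In these classes the opponent can keep nested boxes and diamonds apart, so that only reflexivity still matters.

**Definition 5.1 (Flattening).** For $\psi$ in NNF, define a modality-free formula $\psi^\flat$ and a formula $\psi^\natural$ of depth at most one. Both operations fix literals and constants and commute with $\land$ and $\lor$. Moreover,
$$\begin{aligned}
(\Box_a\psi)^\flat&=\psi^\flat, &\qquad(\Diamond_a\psi)^\flat&=\begin{cases}\top&\text{if }\psi^\flat\text{ is satisfiable,}\\ \bot&\text{otherwise,}\end{cases}\\
(\Box_a\psi)^\natural&=\psi^\natural\land\Box_a\psi^\flat, & (\Diamond_a\psi)^\natural&=\Diamond_a\psi^\flat .
\end{aligned}$$

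Note that $\psi^\natural$ has only one reading, and that its size is at most quadratic in that of $\psi$.

**Lemma 5.2 (Flattening lemma).** *For $\varphi$ in NNF, the following are equivalent:*

1. *$\varphi$ is tenable over reflexive models.*
2. *$\varphi^\natural$ is satisfiable in a reflexive model.*
3. *$\varphi$ is tenable over reflexive transitive models.*
4. *$\varphi$ is tenable over reflexive symmetric models.*

*Proof.* Clearly (3) and (4) each imply (1).

Assume (1), and fix a reading true at $w_0$ in a reflexive model. We make two claims about subformulas $\psi$, both proved by induction.

- If $\psi$ is true at a sequence ending in $v$, then $v\vDash\psi^\flat$. For a box, take $v$ itself as the successor. For a diamond, the witness shows that the flattened body is satisfiable.
- If $\psi$ is true at a constant sequence $(w_0,\dots,w_0)$, then $w_0\vDash\psi^\natural$. At such a sequence, an operator with name $a$ ranges over $R_{a(w_0)}(w_0)$, whatever its scope. Apply the first claim to the successors. For a box, also apply the induction hypothesis to the successor $w_0$.

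The second claim gives (2).

Assume (2), with $\mathcal M,w_0\vDash\varphi^\natural$. Let $V$ be the set of all valuations of the letters of $\varphi$. Let $V_a\subseteq V$ consist of those realised in $R_{a(w_0)}(w_0)$. We build two models on the worlds $\{o\}\cup V$, where $o$ has the valuation of $w_0$. Both have an agent $i_a$ for each name $a$, and one more agent $h$. The name $a$ denotes $i_a$ at $o$, and $h$ elsewhere. The relations are the reflexive closures of those in the table, which also specifies a reading for each model.

| | $R_{i_a}$ | $R_h$ | boxes | diamonds |
|---|---|---|---|---|
| transitive model | $\{o\}\times V_a$ | $V\times V$ | outermost | innermost |
| symmetric model | $(\{o\}\times V_a)\cup(V_a\times\{o\})\cup(V\times V)$ | $\emptyset$ | innermost | outermost |

In either model, consider a sequence starting in $o$ and ending in $\nu\in V$. There every box ranges over $\{\nu\}$, and every diamond ranges over a superset of $V$. By induction, if $\nu\vDash\psi^\flat$, then $\psi$ is true at every such sequence of the appropriate length.

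At a constant sequence $(o,\dots,o)$, every operator with name $a$ ranges over $\{o\}\cup V_a$. By a second induction, if $\mathcal M,w_0\vDash\psi^\natural$, then $\psi$ is true at the constant sequence. For $\Box_a\chi$, the conjunct $\chi^\natural$ handles the successor $o$, and $\Box_a\chi^\flat$ handles $V_a$. For $\Diamond_a\chi$, some member of $V_a$ satisfies $\chi^\flat$ and is a witness.

So $\varphi$ is true at $o$ in both models, which gives (3) and (4). ∎

**Theorem 5.3.** *The same formulas are safe over T, S4 and B models, and they form a coNP-complete set.*

*Proof.* The first claim is Lemma 5.2, and hardness comes from propositional logic. It remains to show that tenability is in NP.

For each diamond subformula $\Diamond_a\psi$, guess a value $\top$ or $\bot$ for $(\Diamond_a\psi)^\flat$. For each guess of $\top$, also guess a valuation satisfying $\psi^\flat$ as computed from the guesses. The flattened formulas are monotone in these values. So, by induction, every verified guess of $\top$ is correct, and the computed version of $\varphi^\natural$ implies the true one. The correct guesses produce $\varphi^\natural$ itself. Finally, a satisfiable formula of depth one has a reflexive model with one root and one witness for each diamond, which we can guess and check. ∎

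For example, the negation of line 3 in Section 2 flattens to $\Diamond_a\neg p\land q\land\Box_aq\land\Diamond_a(p\land\top)$, which is satisfiable. So that formula is safe over S5 models but not over S4 or B models.

## 6 Discussions and future work

We asked how much of ordinary epistemic reasoning survives when the scopes of names are unresolved. Positive introspection alone adds no safe formulas to those given by reflexivity. Once confluence is added, a statement can fix the scopes of its own names, and safety becomes undecidable.

Over S5 models, the clerk of the introduction can certify any safe inference by proving each of its readings in Wang and Seligman's system, but he has no general way to recognise the unsafe ones. If he assumes that there are finitely many agents, without knowing a bound, no effective proof system captures all his safe inferences.

We leave the following questions open.

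- Is validity under all uniform readings decidable over epistemic models when there is only one name? In that case all operators of the same level must share a scope.
- For exactly which logics between S4 and S5 is safety decidable? Our results do not cover proper extensions of S4 whose models need not be confluent.
- Do the upper bounds survive when names also occur, with unresolved scope, in equalities and as arguments of predicates?

## References

[1] A. Artale, C. Hampson, R. Kontchakov, A. Mazzullo and F. Wolter. Decidability in first-order modal logic with non-rigid constants and definite descriptions. arXiv:2509.08165, 2025.

[2] R. Berger. The undecidability of the domino problem. *Memoirs of the American Mathematical Society* 66, 1966.

[3] E. Börger, E. Grädel and Y. Gurevich. *The Classical Decision Problem*. Springer, 1997.

[4] M. Cohen, W. Tang and Y. Wang. De re updates. In *Proceedings of TARK 2021*. arXiv:2106.11497.

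[5] G. Corsi and E. Orlandelli. Free quantified epistemic logics. *Studia Logica* 101, 2013.

[6] K. van Deemter. Towards a logic of ambiguous expressions. In [9].

[7] M. Fitting. Modal logics between propositional and first-order. *Journal of Logic and Computation* 12, 2002.

[8] M. Fürer. The computational complexity of the unconstrained limited domino problem (with implications for logical decision problems). In [16].

[9] K. van Deemter and S. Peters, editors. *Semantic Ambiguity and Underspecification*. CSLI, 1996.

[10] E. Grädel, P. Kolaitis and M. Vardi. On the decision problem for two-variable first-order logic. *Bulletin of Symbolic Logic* 3, 1997.

[11] A. Grove. Naming and identity in epistemic logic, Part II: a first-order logic for naming. *Artificial Intelligence* 74, 1995.

[12] Y. Gurevich and I. Koryakov. Remarks on Berger's paper on the domino problem. *Siberian Mathematical Journal* 13, 1972.

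[13] J. Halpern and W. Kets. A logic for reasoning about ambiguity. arXiv:1401.2011, 2014.

[14] S. Kripke. The undecidability of monadic modal quantification theory. *Zeitschrift für mathematische Logik und Grundlagen der Mathematik* 8, 1962.

[15] R. Ladner. The computational complexity of provability in systems of modal propositional logic. *SIAM Journal on Computing* 6, 1977.

[16] E. Börger, G. Hasenjaeger and D. Rödding, editors. *Logic and Machines: Decision Problems and Complexity*. LNCS 171, Springer, 1984.

[17] U. Reyle. On reasoning with ambiguities. In *Proceedings of EACL 1995*.

[18] Y. Wang and J. Seligman. When names are not commonly known: epistemic logic with assignments. In *Advances in Modal Logic* 12, 2018. arXiv:1805.03852.

[19] Y. Wang, Y. Wei and J. Seligman. Quantifier-free epistemic term-modal logic with assignment operator. *Annals of Pure and Applied Logic* 173, 2022.
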